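\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\Cl}{\mathrm{Cl}\,}
\newcommand{\N}{\mathbb N}
\newcommand{\M}{\mathbb M}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}

\newtheorem{theorem}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On submonads of the capacity monad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the surjection-preserving submonads of the monad of capacities on compacta. Each of them is obtained by forbidding finite open covers with prescribed upper bounds for a capacity and its dual. They correspond bijectively to systems of subsets of cubes satisfying four elementary conditions. A submonad preserves surjections automatically if its capacities on the two-point space take all values in $[0,1]$. Otherwise a proper class of submonads agree with it on finite spaces. The bicommutative submonads are exactly the classes of capacities which are subadditive with respect to an operation of Girard quantale type on a closed sublattice of the square, and we determine which of them are open. The capacities with a veto player form the largest submonad consisting of balanced capacities.
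\end{abstract}

\maketitle

\section{Introduction}

The capacities of Choquet \cite{Ch} serve both as non-additive probabilities and as monotone cooperative games. Nykyforchyn and Zarichnyi \cite{NZ} showed that upper semicontinuous capacities on compacta form a monad $\M$. Its multiplication uses the Sugeno integral to reduce a capacity on a space of capacities to a single capacity. The submonads of $\M$ are the classes which survive this reduction. They include the inclusion hyperspaces, and with them the hyperspace, the superextension and the spaces of $k$-linked systems \cite{NZ}, \cite{TZ}. They also include the possibility and necessity capacities \cite{NR}.

The main classes of game theory behave differently. Radul \cite{R1} proved that the capacities with non-empty core are the balanced ones, and showed by an example that they do not form a submonad. Counterexamples for convex and exact capacities are given in \cite{NZ} and \cite{R2}. Openness and bicommutativity have also been studied for one functor at a time \cite{NZ}, \cite{NZ2}, \cite{Koz}. These results raise the question of what the submonads of $\M$ are, and which of them have these two properties.

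In Section 2 we classify the submonads which preserve surjections. The complete invariant, which we call the spectrum, records how small the members of a finite open cover can be, and we determine exactly which spectra occur. In Section 3 we drop the assumption on surjections and show that a spectrum belongs either to a single submonad or to a proper class of them. In Section 4 we classify all bicommutative submonads, and all open ones which preserve surjections. Both kinds are determined by their values on the three-point space. In Section 5 we find the largest submonad consisting of balanced capacities, and the submonads generated by probability measures, by convex capacities and by exact capacities.

The closest earlier results belong to clone theory. Discrete Sugeno integrals are the idempotent lattice polynomial functions \cite{CM}, so on finite sets a submonad is a clone of such functions. The $\{0,1\}$-valued ones appear in Post's classification \cite{Post}. A capacity with values in a fixed finite chain is a tuple of Boolean functions. Clones of such tuples were studied by Taimanov and were described through canonical relations by David and Zhuk \cite{DZ}; our forbidden covers play the role of the disjunctions in these descriptions. Three proofs below adapt known ideas. Lemma \ref{helly} follows the induction of Baker and Pixley \cite{BP}, Lemma \ref{real} follows the completeness proof for entailment relations \cite{Sc}, and Lemma \ref{openglue} is a variant of Shchepin's theorem that open normal functors are bicommutative \cite{Sh}.

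\section{Spectra of submonads}

Compacta are non-empty compact Hausdorff spaces, and maps between them are continuous. We put $[n]=\{1,\dots,n\}$.

We recall some notions from \cite{NZ}. A {\it capacity} on a compactum $X$ is a monotone function $\nu$ on the closed subsets of $X$, with $\nu(\emptyset)=0$ and $\nu(X)=1$, which is upper semicontinuous: if $\nu(A)<t$, then $\nu(B)<t$ for all closed $B$ in some neighborhood of $A$. For open $U$ we let $\nu(U)$ be the supremum of $\nu(A)$ over closed $A\subset U$. Then $\nu(A)$ is the infimum of $\nu(U)$ over open $U\supset A$. For an open or closed set $E$ we write
$$\nu^+(E)=\nu(E),\qquad \nu^-(E)=1-\nu(X\setminus E).$$
The dual $\nu^-$ is again a capacity. The letter $\sigma$ always denotes a sign.

The sets $\{\nu\mid\nu^\sigma(A)<t\}$, with $A$ closed and $t\in[0,1]$, form a subbase of a compact Hausdorff topology on the set $MX$ of all capacities. Thus $\nu^\sigma(E)$ is upper semicontinuous in $\nu$ for closed $E$ and lower semicontinuous for open $E$. A map $f:X\to Y$ induces a map $Mf:MX\to MY$ with $Mf(\nu)^\sigma(E)=\nu^\sigma(f^{-1}E)$. The unit of $\M$ sends $x$ to the Dirac measure $\delta_x$, and the multiplication is
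$$\mu X(\C)(A)=\sup\{t\in[0,1]\mid \C(\{c\in MX\mid c(A)\ge t\})\ge t\}.$$
For $\nu\in MX$ and $h:X\to MY$ we put $\nu*h=\mu Y(Mh(\nu))$.

A {\it subfunctor} $F$ assigns to every compactum $X$ a non-empty closed set $FX\subset MX$ so that $Mf(FX)\subset FY$ for all $f:X\to Y$. It contains all Dirac measures. It {\it preserves surjections} if $Mf(FX)=FY$ whenever $f$ is onto. It is a {\it submonad} if $\mu X$ maps $F(FX)$ into $FX$ for all $X$. Equivalently, $\nu*h\in FY$ for all $\nu\in FX$ and $h:X\to FY$.

\begin{lemma}
Let $\nu\in MX$, $h:X\to MY$ and $t\in[0,1]$. For closed $A\subset Y$ and open $U\subset Y$ we have
\begin{align}
(\nu*h)(A)\ge t&\iff\nu(\{x\mid h(x)(A)\ge t\})\ge t,\label{cl}\\
(\nu*h)^\sigma(U)\le t&\iff\nu^\sigma(\{x\mid h(x)^\sigma(U)>t\})\le t.\label{op}
\end{align}
\end{lemma}

\begin{proof}
Put $K_s=\{x\mid h(x)(A)\ge s\}$. The numbers $s$ with $\nu(K_s)\ge s$ form an interval containing $0$. It is closed, since $\nu(K_t)=\inf_{s<t}\nu(K_s)$ for $t>0$. This gives (\ref{cl}). Taking complements, we obtain (\ref{op}) for $\sigma=-$.

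Let $W=\{x\mid h(x)(U)>t\}$. If $(\nu*h)(U)>t$, then $(\nu*h)(A)\ge s$ for some closed $A\subset U$ and $s>t$, so $\nu(W)>t$ by (\ref{cl}). Conversely, let $K\subset W$ be closed with $\nu(K)>t$. The open sets $\{x\mid h(x)(O)>s\}$, where $O$ is open, $\Cl O\subset U$ and $t<s\le\nu(K)$, form a directed cover of $W$. One of them contains $K$, and then $(\nu*h)(\Cl O)\ge s>t$.
\end{proof}

A {\it mark} is a pair $a=(\sigma,t)$ with $t\in[0,1]$; the number $t$ is its {\it level}. An open set $U$ is {\it $a$-small} for $\nu$ if $\nu^\sigma(U)\le t$. A {\it list} is a non-empty finite sequence of marks, considered up to order. Concatenation is written as $\Gamma\Delta$. A set of lists is closed (open) if for every $n$ it defines a closed (open) subset of $(\{+,-\}\times[0,1])^n$.

A capacity $\nu\in MX$ {\it realizes} the list $a_1\dots a_n$ if $X$ has an open cover $U_1,\dots,U_n$ in which each $U_i$ is $a_i$-small for $\nu$. Empty and repeated sets are allowed.

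\begin{df}
A set $S$ of lists is called a spectrum if the following conditions hold.
\begin{enumerate}
\item[(S1)] $S$ is closed.
\item[(S2)] A list remains in $S$ when we raise a level or append a mark.
\item[(S3)] The one-term lists $(+,1)$ and $(-,1)$ belong to $S$, and $(+,s)(-,t)\in S$ implies $s+t\ge1$.
\item[(S4)] If $\Gamma\Delta\in S$, then $\Gamma(+,t)\in S$ and $\Delta(-,1-t)\in S$ for some $t\in[0,1]$.
\end{enumerate}
We denote by $M_SX$ the set of all $\nu\in MX$ which realize only lists from $S$.
\end{df}

By (S2) and (S3), a spectrum contains every list having a mark of level $1$, and it contains no other one-term lists.

\begin{lemma}\label{spec}
Let $\A$ be a non-empty class of capacities on compacta. The closure of the set of lists realized by members of $\A$ is a spectrum.
\end{lemma}

\begin{proof}
Conditions (S1), (S2) and the first part of (S3) are clear. If $U\cup U'=X$, then $\nu(U)\ge\nu(X\setminus U')=1-\nu^-(U')$, which gives the second part.

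Let $\nu$ realize $\Gamma\Delta$. Let $U$ be the union of the sets corresponding to $\Gamma$, and put $t=\nu(X\setminus U)$. Then $U$ is $(-,1-t)$-small, so $\nu$ realizes $\Delta(-,1-t)$. It also realizes $\Gamma(+,\nu(O))$ for every open $O\supset X\setminus U$, and the infimum of these $\nu(O)$ is $t$. This proves (S4) for realized lists. It passes to their limits by compactness of $[0,1]$.
\end{proof}

For a subfunctor $F$ we denote by $S(F)$ the set of lists realized by members of $FX$ with $X$ {\it finite}. Sending each point to the index of a member of the cover which contains it, we see that
\begin{equation}\label{sf}
a_1\dots a_n\in S(F)\iff\text{for some }\kappa\in F[n]\text{ each }\{i\}\text{ is }a_i\text{-small}.
\end{equation}
As $F[n]$ is compact, $S(F)$ is closed. So it is a spectrum by Lemma \ref{spec}. We call it the {\it spectrum of $F$}.

\begin{lemma}\label{mon}
$M_S$ is a submonad for every spectrum $S$.
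\end{lemma}

\begin{proof}
A list realized by a Dirac measure has a mark of level $1$, so $M_SX\ne\emptyset$. A list realized by $Mf(\nu)$ is realized by $\nu$, so $Mf(M_SX)\subset M_SY$.

Suppose that $\nu$ realizes a list $(\sigma_1,t_1)\dots(\sigma_n,t_n)\notin S$ by a cover $U_1,\dots,U_n$. All $t_i$ are less than $1$, and the list stays outside $S$ if we increase them by a small $\varepsilon>0$. Take an open cover $O_1,\dots,O_n$ with $\Cl O_i\subset U_i$. The conditions $\kappa^{\sigma_i}(\Cl O_i)<t_i+\varepsilon$ define a neighborhood of $\nu$ disjoint from $M_SX$. Thus $M_SX$ is closed.

Finally, let $\nu\in M_SX$ and $h:X\to M_SY$. Suppose that $\nu*h$ realizes $\Gamma=a_1\dots a_n\notin S$ by a cover $U_1,\dots,U_n$. Let $W_i$ be the open set of those $x$ for which $U_i$ is not $a_i$-small for $h(x)$. These sets cover $X$, because no $h(x)$ realizes $\Gamma$. By (\ref{op}), $W_i$ is $a_i$-small for $\nu$. So $\nu$ realizes $\Gamma$, a contradiction.
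\end{proof}

A {\it constraint} on $X$ is a pair $(U,a)$ consisting of an open set and a mark. A capacity {\it satisfies} it if $U$ is $a$-small; this is a closed condition. A family of constraints is {\it $S$-consistent} if the list of marks of each finite subfamily whose sets cover $X$ belongs to $S$.

Let $\Theta_\nu$ be the family of all constraints satisfied by $\nu$. It is $S$-consistent if and only if $\nu\in M_SX$. A capacity $\kappa$ satisfying $\Theta_\nu$ has $\kappa\le\nu$ and $\kappa^-\le\nu^-$, so $\kappa=\nu$.

\begin{lemma}\label{helly}
Let $F$ be a submonad. Every $S(F)$-consistent family of constraints on a compactum $X$ is satisfied by a member of $FX$.
\end{lemma}

\begin{proof}
By compactness of $FX$ we may assume that the family is finite, say $(U_i,a_i)$ for $i\in[n]$. We use induction on $n\ge0$. If some point $x$ lies in no $U_i$, we take $\delta_x$.

Otherwise $a_1\dots a_n\in S(F)$, and we choose $\kappa\in F[n]$ as in (\ref{sf}). By induction, for each $j$ some $h(j)\in FX$ satisfies all constraints except possibly the $j$-th. The set of those $j$ for which $h(j)$ violates the $i$-th constraint is contained in $\{i\}$, so it is $a_i$-small for $\kappa$. By (\ref{op}), the capacity $\kappa*h\in FX$ satisfies all the constraints.
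\end{proof}

\begin{lemma}\label{real}
$S(M_S)=S$ for every spectrum $S$.
\end{lemma}

\begin{proof}
Clearly $S(M_S)\subset S$. Let $a_1\dots a_n\in S$; we may assume $n\ge2$. The constraints $(\{i\},a_i)$ on $X=[n]$ form an $S$-consistent family. We enlarge it by means of the following claim.

{\it If $\Theta$ is a finite $S$-consistent family on $X$ and $\emptyset\ne A\subsetneq X$, then for some $t$ it remains $S$-consistent after adding $(A,(+,t))$ and $(X\setminus A,(-,1-t))$.}

Let $t$ be the least number in $[0,1]$ such that $\Gamma(+,t)\in S$ whenever $\Gamma$ is the list of a subfamily of $\Theta$ covering $X\setminus A$. It exists by (S1)--(S3). This choice takes care of the covering subfamilies which do not use the second new constraint. If $t=0$, that constraint has level $1$ and we are done.

If $t>0$, there is a subfamily of $\Theta$ covering $X\setminus A$, with list $\Gamma_0$, such that $\Gamma_0(+,s)\in S$ exactly when $s\ge t$. By (S4) and (S2),
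$$\Gamma_0\Delta\in S\ \Longrightarrow\ \Delta(-,1-t)\in S .$$
If $\Delta$ is the list of a subfamily of $\Theta$ covering $A$, then $\Gamma_0\Delta\in S$ by consistency and (S2). This takes care of the covering subfamilies which use the second new constraint but not the first. Taking $\Delta=(+,t)$ we get $(+,t)(-,1-t)\in S$, which by (S2) takes care of those using both. The claim is proved.

Apply the claim successively to all non-empty proper subsets $A$. Denote the chosen numbers by $\nu(A)$, and put $\nu(\emptyset)=0$ and $\nu(X)=1$. The final family $\Theta$ contains $(E,(\sigma,\nu^\sigma(E)))$ for every non-empty proper $E$ and both signs. For non-empty proper sets $A\subset B$, the sets $B$ and $X\setminus A$ cover $X$, so $\nu(B)+1-\nu(A)\ge1$ by (S3). Thus $\nu$ is a capacity.

Consider a list realized by $\nu$. If a member of the cover equals $X$, the list has a mark of level $1$. Otherwise we discard the empty sets, lower the levels to the exact values and discard repetitions. What remains is a covering subfamily of $\Theta$. In both cases the list belongs to $S$, so $\nu\in M_SX$.

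Finally, let $a_i=(\sigma,t)$. Applying (S3) to the cover by $\{i\}$ and $X\setminus\{i\}$, we get $t+\nu^{-\sigma}(X\setminus\{i\})\ge1$, that is, $\nu^\sigma(\{i\})\le t$. Hence $\nu$ realizes $a_1\dots a_n$.
\end{proof}

\begin{theorem}\label{main}
The correspondence $S\mapsto M_S$ is an order isomorphism between the spectra and the surjection-preserving submonads of $\M$. Its inverse is $F\mapsto S(F)$. An arbitrary submonad $F$ contains $M_{S(F)}$ and coincides with it on finite spaces.
\end{theorem}

\begin{proof}
Let $F$ be a submonad and $\nu\in M_{S(F)}X$. By Lemma \ref{helly} some member of $FX$ satisfies $\Theta_\nu$, so $\nu\in FX$. For finite $X$ the inclusion $FX\subset M_{S(F)}X$ holds by definition.

Next we show that every surjection-preserving subfunctor $F$ is contained in $M_{S(F)}$. Let $\nu\in FX$ realize $a_1\dots a_n$ by a cover $U_1,\dots,U_n$. Choose a closed cover by sets $K_i\subset U_i$, and lift $\nu$ to a member of $F$ on the disjoint sum of the $K_i$. The $i$-th summand lies in the preimage of $U_i$, so it is $a_i$-small. Mapping it to the point $i\in[n]$, we get $a_1\dots a_n\in S(F)$. Thus a surjection-preserving submonad $F$ equals $M_{S(F)}$.

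Conversely, $M_S$ is a submonad with spectrum $S$ by Lemmas \ref{mon} and \ref{real}. Let $f:X\to Y$ be onto and $\rho\in M_SY$. The family
$$f^{-1}\Theta_\rho=\{(f^{-1}U,a)\mid (U,a)\in\Theta_\rho\}$$
is $S$-consistent, so some $\nu\in M_SX$ satisfies it. Then $Mf(\nu)$ satisfies $\Theta_\rho$ and equals $\rho$. Hence $M_S$ preserves surjections. Both correspondences clearly preserve inclusions.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item The surjection-preserving submonads are exactly the non-empty classes consisting of all capacities which realize no list from a given open set of lists.
\item Let $F$ be a subfunctor contained in $M_{S(F)}$, for instance one which preserves surjections. Then $M_{S(F)}$ is the least submonad containing $F$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each $M_S$ has the form described in (1). Conversely, let $\A$ be such a class and let $S$ be the spectrum given by Lemma \ref{spec}. Then $\A\subset M_S$. Also $S$ misses the given open set, so $M_S\subset\A$.

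For (2), a submonad $F'\supset F$ contains $M_{S(F')}\supset M_{S(F)}$.
\end{proof}

\section{Submonads with a given spectrum}

We write points of the lattice $[0,1]^2$ as $x=(x^+,x^-)$, and put $\mathbf 0=(0,0)$, $\mathbf 1=(1,1)$ and $\neg x=(1-x^-,1-x^+)$. The {\it type} of an open or closed set $E$ is
$$\tau_\nu(E)=(\nu^+(E),\nu^-(E)).$$
It is monotone in $E$, and $\tau_\nu(X\setminus E)=\neg\tau_\nu(E)$.

Fix a spectrum $S$. The {\it marks of $x$} are $(+,x^+)$ and $(-,x^-)$. We write $R(x_1,\dots,x_n)$ if every list obtained by choosing one mark of each $x_i$ belongs to $S$. The map $\kappa\mapsto\tau_\kappa(\{1\})$ identifies $M[2]$ with $[0,1]^2$, and it identifies $M_S[2]$ with
$$L_S=\{x\in[0,1]^2\mid R(x,\neg x)\}.$$
Thus $V_S=\{x^+\mid x\in L_S\}$ is the set of values of the capacities in $M_S[2]$.

\begin{lemma}\label{types}
\begin{enumerate}
\item $L_S$ is a closed sublattice of $[0,1]^2$ which contains $\mathbf 0$ and is invariant under $\neg$.
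\item $\tau_\nu(E)\in L_S$ for all $\nu\in M_SX$ and all open or closed $E\subset X$.
\item Let $x_1,\dots,x_n\in L_S$ and $n\ge2$. Then $R(x_1,\dots,x_n)$ holds if and only if some $\kappa\in M_S[n]$ has $\tau_\kappa(\{1\})=x_1$ and $\tau_\kappa(\{i\})\le x_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Only the lattice property needs proof. Let $x,y\in L_S$. Each mark of $\neg(x\vee y)$ is a mark of $\neg x$ or of $\neg y$, while $x\vee y$ dominates both $x$ and $y$. So $x\vee y\in L_S$ by (S2). Meets are obtained by means of $\neg$.

(2) For clopen $E$, map $X$ to $[2]$. Let $E$ be open, and let $O$ be open with $\Cl O\subset E$. Lift $\nu$ to a member of $M_S$ on the disjoint sum of $\Cl O$ and $X\setminus O$. The type of the first summand belongs to $L_S$ and lies between $\tau_\nu(O)$ and $\tau_\nu(E)$. As $O$ increases, $\tau_\nu(O)$ tends to $\tau_\nu(E)$, so $\tau_\nu(E)\in L_S$. For closed sets, apply $\neg$.

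(3) Sufficiency follows from (S2). For necessity, consider the constraints $(\{i\},a)$, where $a$ is a mark of $x_i$, and $([n]\setminus\{1\},b)$, where $b$ is a mark of $\neg x_1$. They are $S$-consistent by $R(x_1,\dots,x_n)$ and $R(x_1,\neg x_1)$. Apply Lemmas \ref{helly} and \ref{real}.
\end{proof}

\begin{theorem}\label{dich}
If $V_S=[0,1]$, then $M_S$ is the only submonad with spectrum $S$. If $V_S\ne[0,1]$, then there is a proper class of submonads with spectrum $S$.
\end{theorem}

\begin{proof}
We will use the following consequence of (\ref{cl}), in which $K$ runs over the non-empty closed sets:
\begin{equation}\label{sug}
(\nu*h)(A)=\sup_K\min\Bigl\{\nu(K),\ \inf_{x\in K}h(x)(A)\Bigr\}.
\end{equation}

{\it The case $V_S=[0,1]$.} Both projections of $L_S$ equal $[0,1]$. Let $x<y$ in $L_S$. Choose a sign with $x^\sigma<y^\sigma$ and $z\in L_S$ with $x^\sigma<z^\sigma<y^\sigma$. Then $(x\vee z)\wedge y$ lies strictly between $x$ and $y$. So a maximal chain in $L_S$ is compact and has no consecutive elements, and the sum of the coordinates maps it homeomorphically onto $[0,2]$. We obtain a path $\gamma:[0,1]\to M_S[2]$ from $\delta_1$ to $\delta_2$.

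Let $F$ be a submonad with spectrum $S$. For $c_1,c_2\in F[n]$ put $m_s(c_1,c_2)=\gamma(s)*(j\mapsto c_j)\in F[n]$. By (\ref{sug}) this is continuous in $(s,c_1,c_2)$. It equals $c_1$ for $s=0$ and $c_2$ for $s=1$. By (\ref{op}) it satisfies every constraint satisfied by both $c_1$ and $c_2$.

Let $\nu\in FX$ realize $a_1\dots a_n$ by a cover $U_1,\dots,U_n$. Choose maps $\varphi_i:X\to[0,1]$ vanishing outside $U_i$ with $\max_i\varphi_i=1$. Define maps $h_i:X\to F[n]$ by
$$h_1(x)=\delta_1,\qquad h_i(x)=m_{\varphi_i(x)}(h_{i-1}(x),\delta_i).$$
Given $x$, choose $j$ with $\varphi_j(x)=1$. Then $h_j(x)=\delta_j$, so $h_n(x)$ is obtained by the operations $m_s$ from measures $\delta_k$ with $x\in U_k$. Hence $\{i\}$ is $a_i$-small for $h_n(x)$ whenever $x\notin U_i$. By (\ref{op}), each $\{i\}$ is $a_i$-small for $\nu*h_n\in F[n]$, so $a_1\dots a_n\in S$. Thus $F\subset M_S$, and $F=M_S$ by Theorem \ref{main}.

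\smallskip
{\it The case $V_S\ne[0,1]$.} Choose $\alpha<\beta$ in $V_S$ with $(\alpha,\beta)\cap V_S=\emptyset$. Let $J$ be a non-degenerate linearly ordered continuum. For $\nu\in MX$, a map $\varphi:X\to J$ and $t\in(\alpha,\beta)$ put
$$Q_t(\nu,\varphi)=\max\{y\in J\mid\nu(\{\varphi\ge y\})\ge t\}.$$
The maximum exists by upper semicontinuity, and it is non-increasing in $t$. Let $NX$ consist of those $\nu$ for which $Q_t(\nu,\varphi)$ is independent of $t$ for every $\varphi$, and denote the common value by $Q(\nu,\varphi)$. By Lemma \ref{types}(2), $M_SX\subset NX$.

If $Q_t(\nu,\varphi)<y$, then the same holds for all capacities near $\nu$. If $Q_t(\nu,\varphi)>y$ and $\alpha<s<t$, then $\nu(\{\varphi>y\})>s$, so $Q_s(\kappa,\varphi)\ge y$ for all $\kappa$ near $\nu$. Since the order of $J$ is dense, these two facts show that $NX$ is closed and that $Q(\cdot,\varphi)$ is continuous on $NX$.

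Put $q(t)=\min\{t-\alpha,0\}+\max\{t-\beta,0\}$. For $\nu,\nu'\in NX$ write $\nu\approx\nu'$ if $q\circ\nu=q\circ\nu'$ and $Q(\nu,\varphi)=Q(\nu',\varphi)$ for all $\varphi$. This equivalence relation is closed. Indeed, if $q(\nu(A))<q(\nu'(A))$, then $q(\nu(\Cl U))<q(\nu'(U))$ for some open $U\supset A$, and this inequality persists near $(\nu,\nu')$. So the set
$$F^JX=\{\nu\in NX\mid\nu\approx\nu_0\text{ for some }\nu_0\in M_SX\}$$
is closed.

Let $X$ be finite and $\nu\approx\nu'$. Using two-valued maps $\varphi$, we see that $\nu(A)\ge t$ is equivalent to $\nu'(A)\ge t$ for all $t\in(\alpha,\beta)$. Together with $q\circ\nu=q\circ\nu'$ this gives $\nu=\nu'$. Hence $F^J$ agrees with $M_S$ on finite spaces.

We show that $F^J$ is a submonad. For $\nu\in NX$, $h:X\to NY$ and $\varphi:Y\to J$, formula (\ref{cl}) gives
$$Q_t(\nu*h,\varphi)=Q_t\bigl(\nu,\ x\mapsto Q(h(x),\varphi)\bigr).$$
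So $\nu*h\in NY$. Moreover, $q$ commutes with the operations in (\ref{sug}). Therefore the $\approx$-class of $\nu*h$ depends only on the classes of $\nu$ and of the capacities $h(x)$.

Now let $\nu\approx\nu_0\in M_SX$ and $h:X\to F^JY$. Consider the compactum $Z=\{(x,c)\in X\times M_SY\mid h(x)\approx c\}$ and its projections $p_1$, $p_2$. As $p_1$ is onto, $\nu_0=Mp_1(\kappa)$ for some $\kappa\in M_SZ$. Then
$$\nu*h\approx\nu_0*h=\kappa*(h\circ p_1)\approx\kappa*p_2\in M_SY,$$
so $\nu*h\in F^JY$. The special case $h(x)=\delta_{f(x)}$ gives functoriality. Thus $F^J$ is a submonad with spectrum $S$.

For an infinite cardinal $\lambda$, let $J_\lambda=[0,1]^\lambda$ carry the lexicographic order and the order topology. It is a continuum, and all its non-degenerate intervals have cardinality $2^\lambda$. If $2^{\lambda'}>2^\lambda$, then every map $J_\lambda\to J_{\lambda'}$ is constant.

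Take $\kappa_0\in M_S[2]$ with $\kappa_0(\{1\})=\alpha$, and obtain $\kappa\in M[2]$ by changing this value to some $\theta\in(\alpha,\beta)$. Let $\nu_0$ and $\nu$ be their images on $X=J_\lambda$ under $1\mapsto\max J_\lambda$, $2\mapsto\min J_\lambda$. Then $q\circ\nu=q\circ\nu_0$, so $\nu\in F^{J_{\lambda'}}X$. But $\nu\notin F^{J_\lambda}X$, because $Q_t(\nu,\mathrm{id})$ changes at $t=\theta$. So different values of $2^\lambda$ give different submonads.
\end{proof}

In particular, Theorem \ref{main} describes without any further assumption all submonads which contain the probability measures, the possibility capacities or the necessity capacities.

\section{Categorical properties of submonads}

Consider surjections $f:X\to T$, $g:Y\to T$, $p:Z\to X$ and $p':Z\to Y$ such that $(p,p')$ maps $Z$ onto $X\times_TY=\{(x,y)\mid f(x)=g(y)\}$. A subfunctor $F$ is called {\it bicommutative} if, for every such square, any $\nu\in FX$ and $\nu'\in FY$ with the same image in $FT$ have a common preimage in $FZ$. Taking $f=g=\mathrm{id}$, we see that such a functor preserves surjections. We say that $F$ has {\it finite gluing} if this condition holds when $X$ and $Y$ are finite and $Z=X\times_TY$. A subfunctor is called {\it open} if it takes open surjections to open surjections.

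\begin{df}
A Girard pair $(L,\oplus)$ consists of a closed sublattice $L\subset[0,1]^2$, which contains $\mathbf 0$ and is invariant under $\neg$, and a commutative associative operation $\oplus$ on $L$ such that
$$x\le x\oplus y\qquad\text{and}\qquad \neg x\le y\oplus z\iff\neg y\le x\oplus z$$
for all $x,y,z\in L$. We denote by $M_{L,\oplus}X$ the set of all $\nu\in MX$ such that
$$\tau_\nu(A)\in L\qquad\text{and}\qquad\tau_\nu(A\cup B)\le\tau_\nu(A)\oplus\tau_\nu(B)$$
for all closed $A,B\subset X$.
\end{df}

The operation $\neg(\neg x\oplus\neg y)$ makes $L$ a commutative Girard quantale \cite{Ye}, except that no unit is required (compare \cite{LS}). We do not assume that $\oplus$ is continuous.

For $n\ge2$ the relation
\begin{equation}\label{rel}
\neg x_1\le x_2\oplus\dots\oplus x_n
\end{equation}
is symmetric in $x_1,\dots,x_n$. In the variable $x_1$ it is monotone and preserved by arbitrary infima. By symmetry the same holds in each variable.

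For a mark $a=(\sigma,t)$, let $\hat a$ be the largest $x\in L$ with $x^\sigma\le t$. Every $x\in L$ is the meet of the elements $\hat a$ over its two marks. For $\Gamma=a_1\dots a_n$ put $\hat\Gamma=\hat a_1\oplus\dots\oplus\hat a_n$. Let $S(L,\oplus)$ consist of the one-term lists of level $1$ and of the lists $a_1\dots a_n$, $n\ge2$, for which $\hat a_1,\dots,\hat a_n$ satisfy (\ref{rel}). The axioms give
\begin{equation}\label{split}
\Gamma\Delta\in S(L,\oplus)\iff\neg\hat\Gamma\le\hat\Delta .
\end{equation}

\begin{lemma}\label{gir}
Let $(L,\oplus)$ be a Girard pair and $S=S(L,\oplus)$. Then $S$ is a spectrum, it determines the pair $(L,\oplus)$, and $M_S=M_{L,\oplus}$. Moreover, let $\nu\in M_SX$ and $\Gamma=a_1\dots a_n$. If an open or closed set $E$ is covered by open sets $U_1,\dots,U_n$ such that $U_i$ is $a_i$-small for $\nu$, then
\begin{equation}\label{cov}
\tau_\nu(E)\le\hat\Gamma .
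\end{equation}
\end{lemma}

\begin{proof}
Condition (S2) follows from monotonicity and from $x\le x\oplus y$. The element $\hat a$ is right continuous in the level of $a$, because $L$ is closed. If $\Gamma$ is a limit of lists from $S$, then by (S2) it enters $S$ as soon as all its levels less than $1$ are increased. Taking infima in one variable at a time, we get $\Gamma\in S$. This is (S1).

If $(+,s)(-,t)\in S$, comparison of the second coordinates in (\ref{rel}) gives $1-s\le t$, so (S3) holds. Let $\Gamma\Delta\in S$, and let $t$ be the first coordinate of $\hat\Delta$. Then $\widehat{(+,t)}\ge\hat\Delta\ge\neg\hat\Gamma$ and $\widehat{(-,1-t)}\ge\neg\hat\Delta$. So (S4) follows from (\ref{split}).

For $x\in[0,1]^2$ let $x^\circ$ be the largest element of $L$ below $x$. It is the meet of the elements $\hat a$ over the marks of $x$. Hence $R(x_1,\dots,x_n)$ holds if and only if $x_1^\circ,\dots,x_n^\circ$ satisfy (\ref{rel}). In particular, $x\in L_S$ means that $\neg(x^\circ)\le(\neg x)^\circ$. We always have $(\neg x)^\circ\le\neg x\le\neg(x^\circ)$, so $L_S=L$. For $x,y,z\in L$, the relation $R(x,y,z)$ means that $\neg x\le y\oplus z$. So $S$ determines $\oplus$ as well.

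We prove (\ref{cov}). Let $E$ be closed. For each mark $b$ of $\tau_\nu(X\setminus E)\in L$, the capacity $\nu$ realizes $\Gamma b$, so $\neg\hat\Gamma\le\hat b$. Therefore $\neg\hat\Gamma\le\tau_\nu(X\setminus E)$, which is (\ref{cov}). For open $E$, take the supremum over closed subsets.

Let $\nu\in M_SX$. Its types lie in $L$ by Lemma \ref{types}. For closed $A$, $B$ and open $U\supset A$, $U'\supset B$ we have $R(\neg\tau_\nu(A\cup B),\tau_\nu(U),\tau_\nu(U'))$. Taking infima over $U$ and $U'$, we get $\nu\in M_{L,\oplus}X$.

Conversely, let $\nu\in M_{L,\oplus}X$ realize $a_1\dots a_n$ by a cover $U_1,\dots,U_n$; we may assume $n\ge2$. Choose a closed cover by sets $K_i\subset U_i$. Then
$$\neg\hat a_1\le\tau_\nu(X\setminus U_1)\le\tau_\nu(K_2\cup\dots\cup K_n)\le\hat a_2\oplus\dots\oplus\hat a_n,$$
so the list belongs to $S$.
\end{proof}

\begin{lemma}\label{glue}
If $M_S$ has finite gluing, then $S=S(L,\oplus)$ for some Girard pair $(L,\oplus)$.
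\end{lemma}

\begin{proof}
Put $L=L_S$ and define $\hat a$ as above. By (\ref{sf}), Lemma \ref{types}(2) and (S2),
\begin{equation}\label{hat}
a_1\dots a_n\in S\iff R(\hat a_1,\dots,\hat a_n).
\end{equation}
For $x_1,\dots,x_k\in L$, the condition $R(w,x_1,\dots,x_k)$ imposes a closed lower bound on each coordinate of $w$, and it holds for $w=\mathbf 1$. So it has a least solution in $L$. Hence there is an element $\langle x_1,\dots,x_k\rangle\in L$ such that, for $z\in L$,
$$z\le\langle x_1,\dots,x_k\rangle\iff R(\neg z,x_1,\dots,x_k).$$
These operations are symmetric and monotone, and $\langle x\rangle=x$ by (S3) and the definition of $L_S$. For a member of $M_S$ on a finite set, a union of sets of types at most $x_1,\dots,x_k$ has type at most $\langle x_1,\dots,x_k\rangle$.

Put $x\oplus y=\langle x,y\rangle$. By (S2) and the symmetry of $R$, this operation satisfies all axioms of a Girard pair except possibly associativity. It suffices to prove that
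\begin{equation}\label{ass}
\langle x_1,\dots,x_k\rangle=\langle x_1,\dots,x_{k-1}\rangle\oplus x_k\qquad(k\ge3).
\end{equation}
Indeed, associativity then follows from the symmetry of $\langle x,y,z\rangle$, and (\ref{hat}) gives $S=S(L,\oplus)$.

Denote the left side of (\ref{ass}) by $w$, and put $y=\langle x_1,\dots,x_{k-1}\rangle$ and $z=y\oplus x_k$. By Lemma \ref{types}(3), some $\kappa\in M_S[k+1]$ has $\tau_\kappa(\{i\})\le x_i$ for $i\le k$ and $\tau_\kappa([k])=w$. Then $\tau_\kappa([k-1])\le y$, and so $w\le z$.

For the opposite inequality, let $X=\{1,\dots,k-1,u\}$ and $Y=\{v,k,k+1\}$. Lemma \ref{types}(3) gives $\nu\in M_SX$ and $\nu'\in M_SY$ with
\begin{gather*}
\tau_\nu(\{u\})=\neg y,\qquad\tau_\nu(\{i\})\le x_i\quad(i<k),\\
\tau_{\nu'}(\{v\})=y,\qquad\tau_{\nu'}(\{k\})\le x_k,\qquad\tau_{\nu'}(\{k+1\})\le\neg z.
\end{gather*}
Send $1,\dots,k-1$ and $v$ to one point of a two-point set $T$, and send $u$, $k$, $k+1$ to the other. The images of $\nu$ and $\nu'$ coincide, and $X\times_TY$ is naturally identified with $[k+1]$. For a common preimage of $\nu$ and $\nu'$, the singletons have types at most $x_1,\dots,x_k,\neg z$. Hence $z\le w$.
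\end{proof}

\begin{theorem}\label{bic}
The correspondence $(L,\oplus)\mapsto M_{L,\oplus}$ is a bijection between the Girard pairs and the bicommutative submonads of $\M$. In particular, a bicommutative submonad $F$ is determined by $F[3]$.
\end{theorem}

\begin{proof}
A bicommutative submonad preserves surjections. By Theorem \ref{main} and Lemmas \ref{gir} and \ref{glue}, it equals $M_{L,\oplus}$ for a unique pair. This pair is recovered from lists of length at most three, hence from $F[3]$.

Conversely, let $S=S(L,\oplus)$. Consider a square as at the beginning of this section, and let $\nu\in M_SX$ and $\nu'\in M_SY$ have a common image $\rho$. By Lemma \ref{helly} it suffices to show that $p^{-1}\Theta_\nu\cup p'^{-1}\Theta_{\nu'}$ is $S$-consistent.

Take a finite covering subfamily. If it comes from only one of the two families, its list is realized by $\nu$ or by $\nu'$, since $p$ and $p'$ are onto. Otherwise let $\Gamma$, $\Delta$ be the lists of its two parts, and let $U\subset X$, $U'\subset Y$ be the unions of the corresponding sets. Put $B=g(Y\setminus U')$. Then $g^{-1}(T\setminus B)\subset U'$. Also $f^{-1}B\subset U$, because $Z$ maps onto $X\times_TY$. By (\ref{cov}),
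$$\neg\hat\Gamma\le\neg\tau_\rho(B)=\tau_\rho(T\setminus B)\le\hat\Delta .$$
So $\Gamma\Delta\in S$ by (\ref{split}).
\end{proof}

\begin{lemma}\label{openglue}
Every open subfunctor $F$ of $M$ has finite gluing.
\end{lemma}

\begin{proof}
Let $f:X\to T$ and $g:Y\to T$ be surjections of finite sets, and put $W=X\times_TY$. Let $\nu\in FX$ and $\nu'\in FY$ have a common image $\rho$. Form the compacta
$$\tilde T=T\sqcup(Y\times\N),\qquad\tilde X=X\sqcup(W\times\N),$$
in which the isolated points $(y,m)$ converge to $g(y)$, and the isolated points $(x,y,m)$ converge to $x$, as $m\to\infty$. The map $e:\tilde X\to\tilde T$ given by $e(x)=f(x)$ and $e(x,y,m)=(y,m)$ is an open surjection. Let $r:\tilde X\to X$ be the retraction with $r(x,y,m)=x$.

We regard $\nu$ and $\rho$ as capacities on $\tilde X$ and $\tilde T$. The images $\nu'_m$ of $\nu'$ under $y\mapsto(y,m)$ converge to $\rho$. Let $O$ be a neighborhood of $\nu$ in $FX$. Since $Fe$ is open, there are $m$ and $\kappa\in F\tilde X$ with $Fr(\kappa)\in O$ and $Fe(\kappa)=\nu'_m$.

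Choose a section $s$ of $g$. Define a map $\pi:\tilde T\to Y$ by $\pi|T=s$, $\pi(y,m)=y$ and $\pi(y,l)=s(g(y))$ for $l\ne m$. Then $(r,\pi e)$ maps $\tilde X$ into $W$. It takes $\kappa$ to a member of $FW$ whose first marginal lies in $O$ and whose second marginal is $\nu'$. Compactness of $FW$ completes the proof.
\end{proof}

For $x,x'\in L$ we write $x\ll x'$ if there is $\varepsilon>0$ such that every $w\in L$ with $w\le x+(\varepsilon,\varepsilon)$ satisfies $w\le x'$. Replacing $w$ by $w\vee x$, we see that this holds exactly when $\{w\in L\mid w\le x'\}$ is a neighborhood of $x$ in $L$.

\begin{theorem}\label{open}
For a surjection-preserving submonad $F$ of $\M$ the following conditions are equivalent.
\begin{enumerate}
\item $F$ is open.
\item $F$ is bicommutative, and the map $F[3]\to F[2]$ induced by merging two points is open.
\item $F=M_{L,\oplus}$ for a Girard pair in which $x\ll x'$ and $y\ll y'$ imply $x\oplus y\ll x'\oplus y'$.
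\end{enumerate}
\end{theorem}

\begin{proof}
The implication (1)$\Rightarrow$(2) follows from Theorem \ref{main}, Lemmas \ref{openglue} and \ref{glue}, and Theorem \ref{bic}.

(2)$\Rightarrow$(3). We have $F=M_{L,\oplus}$ by Theorem \ref{bic}. Let $x\ll x'$ and $y\ll y'$. By Lemma \ref{types}(3), some $\kappa\in F[3]$ has $\tau_\kappa(\{1\})\le x$, $\tau_\kappa(\{2\})\le y$ and $\tau_\kappa(\{1,2\})=x\oplus y$. The conditions $\tau(\{1\})\le x'$ and $\tau(\{2\})\le y'$ define a neighborhood of $\kappa$ in $F[3]$. Merging the points $1$ and $2$ takes it to a neighborhood of $x\oplus y$ in $L$, all of whose elements are at most $x'\oplus y'$.

(3)$\Rightarrow$(1). Put $S=S(L,\oplus)$. Let $f:X\to Y$ be an open surjection and $\nu\in FX$. Consider a basic neighborhood
$$O=\{\kappa\in FX\mid\kappa^{\sigma_i}(A_i)<t_i\text{ for all }i\in[n]\}$$
of $\nu$. Choose open sets $U_i\supset A_i$ and numbers $s_i$ with $\nu^{\sigma_i}(\Cl U_i)<s_i<t_i$. Put $a_i=(\sigma_i,s_i)$. Then $\tau_\nu(\Cl U_i)\ll\hat a_i$.

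For non-empty $I\subset[n]$ let $\Gamma_I$ be the list of the marks $a_i$, $i\in I$, and put
$$D_I=\Bigl\{y\in Y\Bigm| f^{-1}(y)\subset\bigcup_{i\in I}\Cl U_i\Bigr\}.$$
This set is closed because $f$ is open. We have
$$\tau_{Ff(\nu)}(D_I)\le\bigoplus_{i\in I}\tau_\nu(\Cl U_i)\ll\hat\Gamma_I .$$
By upper semicontinuity, all $\rho$ in some neighborhood of $Ff(\nu)$ in $FY$ satisfy $\tau_\rho(D_I)\le\hat\Gamma_I$ for every $I$.

For such $\rho$, we claim that the constraints $(U_i,a_i)$ together with $f^{-1}\Theta_\rho$ are $S$-consistent. A finite covering subfamily which uses only one of these two families has a list realized by $\nu$ or by $\rho$. Otherwise its list is $\Gamma_I\Delta$, where the open subsets of $Y$ corresponding to $\Delta$ cover $Y\setminus D_I$. By (\ref{cov}) we have $\neg\hat\Gamma_I\le\tau_\rho(Y\setminus D_I)\le\hat\Delta$, so $\Gamma_I\Delta\in S$.

Lemma \ref{helly} now gives $\kappa\in O$ with $Ff(\kappa)=\rho$. Thus $Ff$ is open.
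\end{proof}

Let us give some examples. For a closed set $V\subset[0,1]$ containing $0$ and $1$, take $L=V\times(1-V)$ and $x\oplus y=\mathbf 1$. We obtain the open submonad of $V$-valued capacities. For $V=[0,1]$ this recovers the openness of $M$ \cite{NZ}. As there are at most continuum many spectra, the surjection-preserving submonads are exactly continuum in number, and so are the open ones among them.

If $L$ is the diagonal of the square, which we identify with $[0,1]$, we obtain submonads of self-dual capacities. Put $x\oplus y=1/2$ when $x,y<1/2$, and $x\oplus y=1$ otherwise. All triple sums equal $1$, and $1-x\le y\oplus z$ means that $\max\{x,y,z\}\ge1/2$. So this is a Girard pair. Here $0\ll1/4$, while $0\oplus0=1/4\oplus1/4=1/2$ and $1/2\not\ll1/2$. Thus the condition in Theorem \ref{open}(3) is not automatic.

\section{Submonads and balanced capacities}

A capacity $\nu\in MX$ is {\it balanced} if $\sum_i\lambda_i\nu(A_i)\le1$ for all finite families of closed sets $A_i$ and numbers $\lambda_i\ge0$ with $\sum_i\lambda_i\chi_{A_i}\le1$. By \cite{R1}, this means that $\nu$ is dominated by a probability measure. A point $x$ is a {\it veto player} of $\nu$ if $\nu\le\delta_x$. We denote by $MVX$ the set of capacities having a veto player. All of them are balanced.

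\begin{theorem}
$MV$ is a surjection-preserving submonad of $\M$, and it contains every submonad consisting of balanced capacities.
\end{theorem}

\begin{proof}
By compactness, $\nu\in MVX$ if and only if every finite family of closed sets of positive capacity has a common point. This means that $\nu$ realizes no list all of whose marks have sign $-$ and level less than $1$. Such lists form an open set, so the first assertion follows from Corollary \ref{cor}.

Let $F$ be any submonad and $\nu\in FX\setminus MVX$. There are $t>0$ and closed sets $A_1,\dots,A_k$, $k\ge2$, with empty intersection and $\nu(A_i)\ge t$. Define $\nu_n\in F(X^n)$ by $\nu_1=\nu$ and $\nu_{n+1}=\nu*h_n$, where $h_n(x)$ is the image of $\nu_n$ under $y\mapsto(x,y)$. The map $h_n$ is continuous, since the sections of a closed subset of $X\times X^n$ depend upper semicontinuously on $x$.

By (\ref{cl}) and induction, each of the $k^n$ products $A_{i_1}\times\dots\times A_{i_n}$ has $\nu_n$-capacity at least $t$. Every point lies in at most $(k-1)^n$ of them. If $\nu_n$ is balanced, then $tk^n\le(k-1)^n$, and this fails for large $n$.
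\end{proof}

So a submonad which contains even one probability measure other than a Dirac measure contains capacities with empty core. This explains the counterexamples for balanced, convex and exact capacities. Recall that $\nu$ is {\it convex} if $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$ for closed $A$, $B$. It is {\it exact} if it is the infimum, on closed sets, of a non-empty closed convex set of probability measures. Both classes are subfunctors of $M$ \cite{NZ}, \cite{R2}.

\begin{theorem}
\begin{enumerate}
\item The least submonad containing the probability measures consists of the capacities $\nu$ with $\nu=\nu^-$ and $\nu(A\cup B)\le\nu(A)+\nu(B)$ for all closed $A$, $B$.
\item The convex capacities and the exact capacities generate the same submonad. It consists of the capacities $\nu$ with $\nu(A\cap B)\ge\nu(A)+\nu(B)-1$ for all closed $A$, $B$.
\end{enumerate}
Both submonads are open and bicommutative.
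\end{theorem}

\begin{proof}
(1) By (\ref{sf}), the spectrum $S_1$ of the functor of probability measures consists of the lists whose levels have sum at least $1$. Probability measures on arbitrary compacta realize only such lists. We have $S_1=S(L,\oplus)$, where $L$ is the diagonal and $x\oplus y=\min\{1,x+y\}$. Apply Corollary \ref{cor} and Lemma \ref{gir}.

(2) Take $L=\{x\mid x^+\le x^-\}$ and
$$x\oplus y=\bigl(\min\{1,\ x^++y^-,\ x^-+y^+\},\ \min\{1,\ x^-+y^-\}\bigr).$$
This operation is commutative and associative, and $x\le x\oplus y$. Relation (\ref{rel}) says that $x_j^++\sum_{i\ne j}x_i^-\ge1$ for every $j$. It is symmetric, so we have a Girard pair. Here $\widehat{(-,t)}=(t,t)$ and $\widehat{(+,t)}=(t,1)$. Hence $S_2=S(L,\oplus)$ consists of $S_1$ and of all lists having at least two marks of sign $+$.

Let $\nu\in M_{S_2}X$. Consider the covers by $X\setminus A$, $X\setminus B$ and a neighborhood of $A\cap B$, with signs $-$, $-$, $+$. They give the inequality in (2).

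Conversely, let $\nu$ satisfy that inequality. Consider a cover by $(-,t_i)$-small sets $U_i$ and one $(+,s)$-small set $U$, where we allow $U=\emptyset$ and $s=0$. Then
$$s\ge\nu\Bigl(\bigcap_i(X\setminus U_i)\Bigr)\ge1-\sum_it_i .$$
So $M_{S_2}$ is the class described in (2).

Let $F$ be the functor of convex or of exact capacities. Its members satisfy this inequality, so $F\subset M_{S_2}$. It contains the probability measures, and the capacity on $[2]$ which vanishes on both singletons. The latter realizes every list having two marks of sign $+$. Hence $S(F)=S_2$, and Corollary \ref{cor} applies.

For either pair, let $x_\varepsilon\in L$ have coordinates $\min\{1,x^\sigma+\varepsilon\}$. Then $x\ll x'$ means that $x_\varepsilon\le x'$ for some $\varepsilon>0$, and $(x\oplus y)_\varepsilon\le x_\varepsilon\oplus y_\varepsilon$. The last assertion follows from Theorem \ref{open}.
\end{proof}

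\end{document}
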